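# SEMIPARAMETRICALLY EFFICIENT RANK-BASED DETECTION OF A SPIKE

Claude

*Autonomous unpublished manuscript*

# THRESHOLD AND POWER ENVELOPE FOR SMOOTH SYMMETRIC I.I.D. COMPONENTS

We consider $n$ observations $(\mathbf I_k+h\mathbf v\mathbf v')^{1/2}\mathbf Z_i$, where the entries of the $\mathbf Z_i$'s are i.i.d. with an unspecified symmetric density $f$, and $k/n\to c\in(0,\infty)$. The problem is to test $h=0$ against a given $h>0$, the unit vector $\mathbf v$ being arbitrary. Assuming that $\log f$ has bounded derivatives of orders two to four and that $f$ has a moment of order larger than four, we determine the exact asymptotic maximin power. It depends on $f$ only through its standardized Fisher information. This gives the sharp detection threshold. For every such non-Gaussian $f$, the threshold lies strictly below the Baik–Ben Arous–Péché value $\sqrt c$, and also below the best threshold known for principal components of entrywise transformed data. For given $h$, a single signed-rank test with data-driven scores attains the maximin power at all these densities. Its level is guaranteed in finite samples, without moment assumptions, under i.i.d. symmetric components and under every spherical density. We also obtain a Chernoff–Savage theorem for nonlocal alternatives.

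## 1. Introduction.

1.1. *The hypothesis of i.i.d. components.* Hallin and Paindaveine [9] distinguish two ways of removing normality from the hypothesis of Gaussian sphericity. One keeps rotational invariance. The other keeps the independence of the $k$ components, with a common unspecified symmetric density. For the first, in fixed dimension, they construct distribution-free signed-rank tests that are asymptotically maximin at chosen densities. They set the second aside, partly because it depends on the coordinate system.

The second extension has since become a standard null model for high-dimensional sphericity tests; see, for example, [17]. Its standard alternative is the spiked covariance model of Johnstone [11], in the non-Gaussian form of Baik and Silverstein [2]. The questions of [9] are therefore pressing here. What is the best possible power, and does a distribution-free test reach it?

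The Gaussian answer is known. The largest sample eigenvalue separates from the bulk when $h>\sqrt c$ [1, 2]. Below that value, Onatski, Moreira and Hallin [14] established contiguity and found the power envelope of invariant tests. The eigenvalue transition stays at $\sqrt c$ for every $f$ with four moments [2], but other statistics can do better. Jung, Chung and Lee [12] lowered the threshold by transforming the entries before computing principal components, and optimized the transformation. To our knowledge, neither the true threshold nor the power envelope has been determined for any non-Gaussian $f$.

More is known when a signal is added to independent noise. For spiked Wigner matrices, Perry, Wein, Bandeira and Moitra [16] found the non-Gaussian threshold, and Chung, Lee and Lee [5] the limit of the likelihood ratio. There the entries are independent given the signal. In the covariance model, the factor $\mathbf v'\mathbf Z_i$ is built from the noise itself. This changes the answer: two transformations of the entries are needed, and they enter with opposite signs.

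1.2. *Spiked alternatives and the main result.* Let $\mathrm P_{h,\mathbf v;f}$ be the distribution of

$$\mathbf X_i=(\mathbf I_k+h\mathbf v\mathbf v')^{1/2}\mathbf Z_i=\mathbf Z_i+\gamma(\mathbf v'\mathbf Z_i)\mathbf v,\qquad i=1,\dots,n,\tag{1.1}$$

where $\|\mathbf v\|=1$, $\gamma:=\sqrt{1+h}-1$, and the entries $Z_{ij}$ are i.i.d. with density $f$ and distribution function $F$. For $h=0$ we write $\mathrm P_{0;f}$. The null hypothesis $\mathcal H_0$ consists of all $\mathrm P_{0;f}$ with $f$ symmetric. Under the alternative, $h>0$ is fixed and $f$ has variance one and Fisher information for location $\mathcal I$. Define

$$\omega:=(2\gamma+\gamma^2\mathcal I)^2+2\gamma^2(\mathcal I-1).\tag{1.2}$$

Since $\mathcal I\ge1$, we have $\omega\ge h^2$, with equality only at the Gaussian density.

Our main result (Proposition 3.1 and Theorem 4.1) is that, under the smoothness and moment conditions of Assumption (B) below, the maximin power at level $\alpha\in(0,1)$ converges to

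$$\pi_\alpha:=\begin{cases}\Phi\Big(\sqrt{-\tfrac12\log(1-\omega/c)-\omega/(2c)}-z_\alpha\Big),&\omega<c,\\[2pt] 1,&\omega\ge c.\end{cases}\tag{1.3}$$

Here $\Phi$ is the standard normal distribution function and $z_\alpha:=\Phi^{-1}(1-\alpha)$. The maximum is over all level-$\alpha$ tests of $\mathcal H_0$, and the minimum is over the whole unit sphere.

The optimal test ranks the components within each observation. It uses

$$U_{ij}:=\operatorname{sign}(X_{ij})\frac{R_{ij}}{k+1},\tag{1.4}$$

where $R_{ij}$ is the rank of $|X_{ij}|$ among $|X_{i1}|,\dots,|X_{ik}|$. These signed ranks are distribution-free under both extensions of Gaussian sphericity.

1.3. *Outline of the paper.* Section 2 gives the limit of the likelihood ratio, and Section 3 the resulting bound on power. Section 4 constructs rank tests that reach the bound. Section 5 treats validity and the detection threshold. The longer proofs are in the Appendix.

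We identify the likelihood ratio by matching cycle statistics with a second moment, as in Janson [10] and, for spiked matrices, Banerjee and Ma [3]. Conditioning on projections onto the spike is an idea from [16]. The main new step is a reduction of (1.1) to a model for the signs in which the second moment factorizes.

1.4. *Notation.* Limits are taken as $n\to\infty$ with $k/n\to c\in(0,\infty)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\langle\mathbf A,\mathbf B\rangle:=\operatorname{tr}(\mathbf A'\mathbf B)$, and $\|\mathbf v\|_\infty:=\max_j|v_j|$. Primes denote transposes and dots denote derivatives. The constant $C$ may change from line to line but does not depend on $n$. We put

$$\Lambda_q(x):=\sum_{m=2}^q\frac{x^m}{2m},\qquad \boldsymbol\Theta(\mathbf a,\mathbf b):=\gamma(\mathbf a\mathbf b'+\mathbf b\mathbf a')+\gamma^2\mathbf b\mathbf b'.$$

With $\sigma^2:=\Lambda_\infty(\omega/c)\in(0,\infty]$, formula (1.3) reads $\pi_\alpha=\Phi(\sigma-z_\alpha)$.

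## 2. Asymptotic normality of the likelihood ratio.

Let $Z$ have density $f$, and put $\varphi:=-\dot f/f$. The power of the rank tests is computed under the first assumption below. The bound on all tests uses the second.

ASSUMPTION (A). The density $f$ is symmetric, strictly positive and absolutely continuous, with $\mathrm EZ^2=1$, $\mathrm EZ^4<\infty$ and $\mathcal I:=\mathrm E\varphi^2(Z)<\infty$.

ASSUMPTION (B). Assumption (A) holds, $\mathrm E|Z|^p<\infty$ for some $p>4$, and $\varphi$ has bounded continuous derivatives of orders one, two and three.

After standardization, (B) covers the Gaussian and logistic densities, Student densities with more than four degrees of freedom, and Gaussian convolutions of symmetric laws with compact support.

Let $\mathbf e(x):=(x,(\varphi(x)-x)/\sqrt{\mathcal I-1})'$, $\mathbf a_0:=(1,0)'$ and $\mathbf b_0:=(1,\sqrt{\mathcal I-1})'$. For Gaussian $f$, delete the second coordinates throughout. Then $\mathbf e(Z)$ has identity covariance, $x=\mathbf a_0'\mathbf e(x)$ and $\varphi(x)=\mathbf b_0'\mathbf e(x)$. The matrix $\boldsymbol\Theta:=\boldsymbol\Theta(\mathbf a_0,\mathbf b_0)$ has eigenvalues

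$$\theta_\pm=\gamma+\tfrac12\gamma^2\mathcal I\pm\tfrac12\gamma\sqrt{4\mathcal I+4\gamma\mathcal I+\gamma^2\mathcal I^2},$$

where $\theta_-=0$ is absent in the Gaussian case. They satisfy

$$\theta_+>0\ge\theta_->-1,\qquad \theta_+^2+\theta_-^2=\omega,\qquad(1+\theta_+)(1+\theta_-)=1+h.\tag{2.1}$$

Informally, the data act as two Gaussian samples with a common spike direction and spike sizes $\theta_+$ and $\theta_-$.

Let $\bar{\mathrm P}$ be the average of $\mathrm P_{h,\mathbf v;f}$ over $\mathbf v\in\{\pm k^{-1/2}\}^k$. Put

$$\beta(x):=\gamma(x\varphi(x)-1)+\tfrac12\gamma^2(\varphi^2(x)-\dot\varphi(x)),\qquad f_k:=(1+\beta_k/k)f,$$

where $\beta_k$ is $\beta$ clipped at $\pm\sqrt k$ and then centered under $f$. Under (B), $\beta$ is even, centered and square integrable, and $f_k$ is a symmetric density for large $k$.

THEOREM 2.1. *Let $f$ satisfy* (B), *and assume that $\omega<c$.*

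(i) *There are statistics $\Delta^{(n)}$, depending only on the signed ranks* (1.4), *such that, under $\mathrm P_{0;f_k}$,*

$$\log\frac{d\bar{\mathrm P}}{d\mathrm P_{0;f_k}}=\Delta^{(n)}-\frac{\sigma^2}2+o_{\mathrm P}(1)\quad\text{and}\quad\Delta^{(n)}\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2).$$

(ii) *Under $\mathrm P_{0;f}$, $\log(d\bar{\mathrm P}/d\mathrm P_{0;f})\xrightarrow{\mathcal L}\mathcal N(-\sigma_1^2/2,\sigma_1^2)$, where $\sigma_1^2:=\sigma^2+\mathrm E\beta^2(Z)/c$.*

PROOF. See Appendix (Sections A.4 and A.5). □

## 3. The power envelope.

3.1. *A bound for all tests.* The density $f_k$ is least favorable in $\mathcal H_0$.

PROPOSITION 3.1. *Let $f$ satisfy* (B). *If tests $\phi^{(n)}$ satisfy $\limsup_n\sup_{\mathcal H_0}\mathrm E\phi^{(n)}\le\alpha$, then*

$$\limsup_{n\to\infty}\ \inf_{\|\mathbf v\|=1}\mathrm E_{h,\mathbf v;f}\,\phi^{(n)}\le\pi_\alpha.$$

PROOF. Only $\omega<c$ needs attention. The infimum is at most the power under $\bar{\mathrm P}$, and $\mathrm P_{0;f_k}\in\mathcal H_0$. Apply the Neyman–Pearson lemma and Theorem 2.1(i). □

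If $f$ is fully specified, the best power against $\bar{\mathrm P}$ tends to $\Phi(\sigma_1-z_\alpha)$ instead. So $\mathrm E\beta^2(Z)/c$ measures the cost of not knowing $f$. At the Gaussian density this cost is $h^2/(2c)$, and we recover the two envelopes of [14], for unspecified and specified scale.

3.2. *Comparison with principal components.* The envelope depends on the sample size through $n\omega/k$. One observation from $f$ is therefore worth $\omega/h^2$ Gaussian observations. This ratio tends to $(1+\mathcal I)/2$ as $h\to0$, and to $\mathcal I^2$ as $h\to\infty$.

The effective spike size obtained in [12] is exactly $\theta_+$, so that method has its transition at $\theta_+^2=c$. The threshold in (1.3) is $\theta_+^2+\theta_-^2=c$, and $\theta_-\ne0$ unless $f$ is Gaussian. The further gain in sample size is $1+\theta_-^2/\theta_+^2$. It is small near the Gaussian density, and tends to two when $h\to0$ and then $\mathcal I\to\infty$.

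## 4. Rank-based tests.

4.1. *Signed-rank cycle statistics.* A *score* is an odd, continuously differentiable map $\mathbf K:[-1,1]\to\mathbb R^d$ whose components are orthonormal for the uniform distribution. Fix a score, a nonzero symmetric $d\times d$ matrix $\mathbf W$ and an integer $q\ge2$. Let $\mathbf M_i$ be the $k\times k$ matrix with zero diagonal and entries

$$M_i(j,l):=\mathbf K(U_{ij})'\mathbf W\mathbf K(U_{il}),\qquad j\ne l.$$

Define

$$S_m(\mathbf M):=k^{-m}\sum\nolimits^{*}M_{i_1}(j_1,j_2)M_{i_2}(j_2,j_3)\cdots M_{i_m}(j_m,j_1),\qquad \Delta_{\mathbf K,\mathbf W,q}:=\sum_{m=2}^q\frac{S_m(\mathbf M)}{2m}.\tag{4.1}$$

The starred sum is over distinct $i_1,\dots,i_m$ and distinct $j_1,\dots,j_m$. The term $m=2$ is a statistic of John's type, like those of [9]. The longer cycles contribute because $k$ is proportional to $n$.

These statistics are designed for directions spread over many coordinates. For the other directions we use

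$$D:=\max_{j\le k}\max_{r\le k}\Big|\frac1n\#\{i:R_{ij}\le r\}-\frac rk\Big|.$$

Under $\mathcal H_0$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives $\mathrm P(D>n^{-1/4})\le2ke^{-2\sqrt n}$.

4.2. *The tests and their power.* The test $\phi_{\mathbf K,\mathbf W,q}$ rejects if $D>n^{-1/4}$ or if $\Delta_{\mathbf K,\mathbf W,q}$ exceeds a critical value. We take the smallest critical value for which the total null rejection probability is at most $\alpha$. For the finitely many $n$ at which $D$ alone would exceed this level, $D$ is not used.

With $\mathbf g:=\mathbf K(2F-1)$, put

$$\mathbf a:=\mathrm E[\mathbf g(Z)Z],\qquad\mathbf b:=\mathrm E[\mathbf g(Z)\varphi(Z)]=\mathrm E\dot{\mathbf g}(Z),\qquad\boldsymbol\Theta_{\mathbf K;f}:=\boldsymbol\Theta(\mathbf a,\mathbf b).$$

Let $\mathcal F_N$ be the set of densities satisfying (A) with $\mathcal I\le N$ and $\mathrm EZ^4\le N$.

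PROPOSITION 4.1. *Fix $\mathbf K,\mathbf W,q$ and $N$. Let $f\in\mathcal F_N$ and $\mathbf v$ depend arbitrarily on $n$.*

(i) *Under $\mathcal H_0$, $\Delta_{\mathbf K,\mathbf W,q}\xrightarrow{\mathcal L}\mathcal N(0,\Lambda_q(\|\mathbf W\|^2/c))$.*

(ii) *If $\|\mathbf v\|_\infty\to0$, then $\Delta_{\mathbf K,\mathbf W,q}-\Lambda_q(\langle\mathbf W,\boldsymbol\Theta_{\mathbf K;f}\rangle/c)$ has the same limit under $\mathrm P_{h,\mathbf v;f}$.*

(iii) *If $\liminf\|\mathbf v\|_\infty>0$, then $\mathrm P_{h,\mathbf v;f}(D>n^{-1/4})\to1$.*

PROOF. See Appendix (Sections A.1 and A.2). □

Every sequence of directions has a subsequence covered by (ii) or (iii). Hence, uniformly over $f\in\mathcal F_N$,

$$\inf_{\|\mathbf v\|=1}\mathrm E_{h,\mathbf v;f}\,\phi_{\mathbf K,\mathbf W,q}\longrightarrow\Phi\left(\frac{\Lambda_q(\langle\mathbf W,\boldsymbol\Theta_{\mathbf K;f}\rangle/c)}{\Lambda_q^{1/2}(\|\mathbf W\|^2/c)}-z_\alpha\right).\tag{4.2}$$

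The vectors $\mathbf a$ and $\mathbf b$ are the coordinates of the projections of $x$ and $\varphi(x)$ on the span of the components of $\mathbf g$ in $L^2(f)$. Thus $\boldsymbol\Theta_{\mathbf K;f}$ is a compression of an operator whose nonzero eigenvalues are among $\theta_\pm$. It follows that $\|\boldsymbol\Theta_{\mathbf K;f}\|^2\le\omega$, and that a scalar score gives at most $\theta_+^2$.

Let $\mathbf K_q$ consist of the first $q$ normalized odd Legendre polynomials. These polynomials are complete among odd functions, so

$$\|\boldsymbol\Theta_{\mathbf K_q;f}\|^2\uparrow\omega\quad\text{and}\quad\Lambda_q(\|\boldsymbol\Theta_{\mathbf K_q;f}\|^2/c)\uparrow\sigma^2\qquad\text{as }q\to\infty.\tag{4.3}$$

With $\mathbf W=\boldsymbol\Theta_{\mathbf K_q;f}$, the limit in (4.2) therefore approaches $\pi_\alpha$.

4.3. *Unspecified density.* Let $\hat F$ be the empirical distribution function of the $2nk$ numbers $\pm\sqrt kX_{ij}/\|\mathbf X_i\|$. Put $\hat{\mathbf g}:=\mathbf K_q(2\hat F-1)$ and

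$$\hat{\mathbf a}:=\int z\,\hat{\mathbf g}(z)\,d\hat F(z),\qquad\hat{\mathbf b}:=k^{1/4}\int\{\hat{\mathbf g}(z+k^{-1/4})-\hat{\mathbf g}(z)\}\,d\hat F(z).$$

Let $\hat\phi_q$ be the test $\phi_{\mathbf K_q,\mathbf W,q}$ with $\mathbf W=\boldsymbol\Theta(\hat{\mathbf a},\hat{\mathbf b})$, replaced by $\mathbf I_q$ if it vanishes. The critical value is computed as if $\mathbf W$ were fixed. This is legitimate because $\mathbf W$ depends only on the ordered absolute values within the observations, which are independent of the signed ranks under $\mathcal H_0$.

THEOREM 4.1. *Fix $h>0$, $\alpha$ and the sequence of dimensions. There is a sequence $q_n\to\infty$, not depending on $f$, such that $\hat\phi:=\hat\phi_{q_n}$ has level at most $\alpha$ under $\mathcal H_0$ for every $n$, and*

$$\lim_{n\to\infty}\ \inf_{\|\mathbf v\|=1}\mathrm E_{h,\mathbf v;f}\,\hat\phi=\pi_\alpha$$

*for every $f$ satisfying* (A). *In particular, $\hat\phi$ is asymptotically maximin at every $f$ satisfying* (B).

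PROOF. See Appendix (Section A.3). □

4.4. *A Chernoff–Savage property.* Normal scores never lose Pitman efficiency to Gaussian methods, for location [4] or for elliptical shape [15]. Here the comparison concerns a spike of fixed size. The definition of $\boldsymbol\Theta_{\mathbf K;f}$ extends continuously to square-integrable scores. Write $\theta_{\rm vdW}$ for its value at the van der Waerden score $K_{\rm vdW}(u):=\Phi^{-1}((1+u)/2)$.

PROPOSITION 4.2. *Under* (A), *$\theta_{\rm vdW}\ge h$, with equality only if $f$ is Gaussian. Suppose that $f$ is not Gaussian and $h^2<c$. If $K$ is a scalar score close enough to $K_{\rm vdW}$ in $L^2$ and $q$ is large enough, then the limiting minimal power of $\phi_{K,h,q}$ strictly exceeds the Gaussian envelope $\Phi(\Lambda_\infty^{1/2}(h^2/c)-z_\alpha)$.*

PROOF. We use the classical inequalities of [6, 8]. The map $g=\Phi^{-1}\circ F$ is increasing, and $g(Z)$ is standard normal. Integration by parts, after truncation, gives $b=\mathrm E\dot g(Z)$ and $a=\mathrm E[1/\dot g(Z)]$. By the Cauchy–Schwarz inequality, $ab\ge1$ and $a=\mathrm E[Zg(Z)]\le1$, and the latter is strict unless $f$ is Gaussian. So $b\ge1/a\ge1$, and $\theta_{\rm vdW}=2\gamma ab+\gamma^2b^2\ge2\gamma+\gamma^2=h$, with the stated equality case. If $\theta:=\Theta_{K;f}>h$, the ratio in (4.2) is at least $(\theta/h)^2\Lambda_q^{1/2}(h^2/c)$. The last claim follows. □

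## 5. Validity and consistency properties.

5.1. *The null hypothesis.* Suppose only that the observations are independent, and that each has a density invariant under permutations and sign changes of the coordinates. Given the ordered absolute values, the signed ranks are then independent uniform signed permutations. All tests of Section 4 therefore keep their level, with no moment condition. This class contains $\mathcal H_0$ and all spherical densities centered at the origin.

The tests are also unchanged when each observation is multiplied by its own positive factor. Their power is thus the same for all scale mixtures of (1.1).

5.2. *The detection threshold.* Call the spike *detectable* at $f$ if some sequence of tests has size tending to zero under $\mathrm P_{0;f}$ and power tending to one uniformly in $\mathbf v$. Such tests may use $f$.

COROLLARY 5.1. *Under* (B), *the spike is detectable at $f$ if and only if $\omega\ge c$. In that case it is detectable by tests whose size tends to zero uniformly over $\mathcal H_0$.*

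PROOF. If $\omega<c$, Theorem 2.1(ii) and Le Cam's first lemma show that $\bar{\mathrm P}$ is contiguous to $\mathrm P_{0;f}$. If $\omega\ge c$, apply Theorem 4.1 and let $\alpha$ tend to zero slowly. □

The results concern one positive spike, a specified center and the symmetric square root in (1.1). We do not prove the upper bound under (A) alone, and we do not treat the estimation of $\mathbf v$. The sequence $q_n$ comes from a diagonal argument and is not explicit.

## APPENDIX

**A.1. Two lemmas on cycle sums.**

LEMMA A.1. *Let $(\mathbf M_i,\mathbf M_i^0)$, $i\le n$, be i.i.d. copies of a pair $(\mathbf M,\mathbf M^0)$ of symmetric $k\times k$ matrices with zero diagonals. Let $\ell$ be a bounded sequence, and let $\|\mathbf v\|=1$ with $\|\mathbf v\|_\infty\to0$. Assume that*

(a) *$\mathrm E\langle\mathbf M,\mathbf B\rangle^2+\mathrm E\langle\mathbf M^0,\mathbf B\rangle^2\le C\|\mathbf B\|^2$ for all $\mathbf B$;*

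(b) *$\mathrm E\|\mathbf M-\mathbf M^0\|^2=o(k^2)$;*

(c) *$\mathrm E\mathbf M^0=\mathbf 0$ and $\|\mathrm E\mathbf M-\ell\mathbf v\mathbf v'\|\to0$.*

*Then $S_m(\mathbf M)=S_m(\mathbf M^0)+(\ell/c)^m+o_{L^2}(1)$ for each $m\ge2$.*

PROOF. Write $\mathbf M_i=\boldsymbol\mu+\tilde{\mathbf M}_i$ with $\boldsymbol\mu:=\mathrm E\mathbf M$, so that $\|\boldsymbol\mu\|\le C$. Expand $S_m(\mathbf M)$ according to the positions of the centered factors, and let $r$ be their number.

We use two facts. Summands whose centered factors involve different sets of observations are uncorrelated. Also, consider an $r$-linear form evaluated at independent matrices, each distributed as $\tilde{\mathbf M}$ or $\mathbf M^0$. Its second moment is at most $C^r$ times the sum of its squared coefficients, because (a) bounds the tensor product of the covariance operators.

*Case $r=0$.* The form $\sum^*B_1(j_1,j_2)\cdots B_m(j_m,j_1)$, summed over distinct $j$'s, is bounded in absolute value by $\prod_s\|\mathbf B_s\|$. We may therefore replace $\boldsymbol\mu$ by $\ell\mathbf v\mathbf v'$. Since $\sum^*v_{j_1}^2\cdots v_{j_m}^2\to1$, the term is $(\ell/c)^m+o(1)$.

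*Case $0<r<m$.* The factors $\boldsymbol\mu$ form $a\ge1$ arcs of the cycle. The centered factors involve $r+a$ column indices, of which $2a$ are endpoints of these arcs. Summing over the interior indices of an arc of length $s$ gives, in absolute value, at most the corresponding entry of $|\boldsymbol\mu|^s$. Here $|\boldsymbol\mu|$ is the matrix of absolute values, and $\||\boldsymbol\mu|^s\|\le C$. The squared coefficients therefore sum to at most $Ck^{r-a}$. The term has second moment at most

$$Ck^{-2m}n^{2(m-r)}n^rk^{r-1}=O(1/k).$$

*Case $r=m$.* Replace the factors $\tilde{\mathbf M}$ by $\mathbf M^0$ one position at a time. Conditionally on the centered factor $\tilde{\mathbf M}-\mathbf M^0$, the squared coefficients sum to at most $k^{m-2}\|\tilde{\mathbf M}-\mathbf M^0\|^2$. Each replacement thus makes an error with second moment $k^{-2m}n^mk^{m-2}o(k^2)=o(1)$. □

LEMMA A.2. *Let $M_i^0(j,l):=\mathbf g(Z_{ij})'\mathbf W\mathbf g(Z_{il})$ for $j\ne l$, with zero diagonal. Then $S_2(\mathbf M^0),\dots,S_q(\mathbf M^0)$ converge jointly to independent centered normal variables with variances $2m(\|\mathbf W\|^2/c)^m$.*

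PROOF. The distribution does not depend on $f$. Attach $Z_{ij}$ to the edge $(i,j)$ of the complete bipartite graph on rows and columns. Then $S_m(\mathbf M^0)$ is $2mk^{-m}$ times a sum over the $(1+o(1))(nk)^m/(2m)$ cycles with $2m$ edges. Each summand is bounded, is odd in each of its edge variables, and has second moment $\|\mathbf W\|^{2m}$.

Consider a product of cycles with half-lengths $m_1,\dots,m_s$. Its mean vanishes unless every edge is covered an even number of times. In that case each vertex used lies on at least two cycles, so there are at most $\sum m_t$ vertices. Only configurations with exactly this number survive the normalization $k^{-\sum m_t}$.

In such a configuration each vertex lies on exactly two cycles, and these two share both their edges at that vertex. So the cycles coincide in vertex-disjoint pairs. Counting the pairs gives the Gaussian moments with the stated variances. □

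**A.2. Proof of Proposition 4.1.** Densities in $\mathcal F_N$ are uniformly bounded and equicontinuous, since $\sup f\le\mathcal I^{1/2}$ and $\int\dot f^2\le\mathcal I^{3/2}$. All estimates below are uniform over $\mathcal F_N$.

Consider one observation $\mathbf X=\mathbf Z+\gamma s_0\mathbf v$, where $s_0:=\mathbf v'\mathbf Z$ has bounded fourth moment. Let $H:=2F-1$, acting coordinatewise on vectors, and let

$$\hat H_{\mathbf X}(x):=\operatorname{sign}(x)\,\#\{l:|X_l|\le|x|\}/(k+1).$$

The vector $\mathbf U(\mathbf X)$ of signed ranks has entries $\hat H_{\mathbf X}(X_j)$. Let $\mathbb K(\mathbf X)$, $\mathbb G$ and $\dot{\mathbb G}$ be the $k\times d$ matrices with rows $\mathbf K(U_j(\mathbf X))'$, $\mathbf g(Z_j)'$ and $\dot{\mathbf g}(Z_j)'$.

We check the conditions of Lemma A.1 with $\mathbf M^0$ as in Lemma A.2 and $\ell=\langle\mathbf W,\boldsymbol\Theta_{\mathbf K;f}\rangle$. This proves (ii). Taking $\gamma=0$ proves (i), by distribution-freeness.

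*Conditions* (a) *and* (b). Among the signed permutations of $(1,\dots,k)/(k+1)$, the vector $\mathbf U(\mathbf X)$ is the closest to $H(\mathbf X)$. Hence

$$\|\mathbf U(\mathbf X)-H(\mathbf Z)\|\le\|\mathbf U(\mathbf Z)-H(\mathbf Z)\|+2\|H(\mathbf X)-H(\mathbf Z)\|\le\sqrt k\sup|\hat H_{\mathbf Z}-H|+C|s_0|.$$

By the DKW inequality,

$$\mathrm E\|\mathbb K(\mathbf X)-\mathbb G\|^4+\mathrm E\|\mathbb K(\mathbf Z)-\mathbb G\|^4\le C.\tag{A.1}$$

Since $\mathbf K$ is bounded, $\mathrm E\|\mathbf M-\mathbf M^0\|^2=O(k)$, which gives (b).

For (a), we may take $\mathbf B$ symmetric with zero diagonal. Then $\langle\mathbf M,\mathbf B\rangle=\langle\mathbf W,\mathbb K(\mathbf X)'\mathbf B\,\mathbb K(\mathbf X)\rangle$. The rows of $\mathbb G$ are independent, centered and bounded, so

$$\mathrm E\|\mathbb G'\mathbf B\mathbb G\|^2\le C\|\mathbf B\|^2,\qquad\mathrm E\|\mathbf B\mathbb G\|^4\le C\|\mathbf B\|^4.\tag{A.2}$$

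Expanding $\mathbb K(\mathbf X)$ around $\mathbb G$, we obtain (a) from (A.1), (A.2) and the Cauchy–Schwarz inequality.

*Condition* (c). For fixed $t_0$, uniformly in $x$ and $|t|\le t_0$,

$$\sum_j\{I[Z_j+tv_j\le x]-I[Z_j\le x]\}=-tf(x)\sum_jv_j+o_{\mathrm P}(\sqrt k).\tag{A.3}$$

This is the classical linearity of the residual empirical process [13]. We recall the argument to show its uniformity in $f$. By equicontinuity and $\sum|v_j|\le\sqrt k$, the mean of the sum is the stated drift plus $o(\sqrt k)$. Its variance is $O(\sqrt k)$. Bernstein's inequality bounds the deviations by $k^{1/3}$, with probability tending to one, on a grid of mesh $1/k$ in $[-k,k]\times[-t_0,t_0]$. The same holds for the increments between neighboring grid points. Treating $v_j>0$ and $v_j\le0$ separately, the counts are monotone in $x$ and $t$, which fills the gaps. With probability tending to one, all the points $Z_j+tv_j$ lie in $[-k,k]$.

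The drifts in (A.3) at $x$ and $-x$ cancel, so $\sup|\hat H_{\mathbf X}-\hat H_{\mathbf Z}|=o_{\mathrm P}(k^{-1/2})$. Moreover, $\sqrt k(\hat H_{\mathbf Z}-H)$ is asymptotically equicontinuous and $\max_j|X_j-Z_j|=o_{\mathrm P}(1)$. Uniformly in $j$, therefore,

$$U_j(\mathbf X)-U_j(\mathbf Z)=\gamma s_0v_j\{2f(Z_j)+o_{\mathrm P}(1)\}+o_{\mathrm P}(k^{-1/2}).$$

As $\dot{\mathbf K}$ is uniformly continuous,

$$\mathbb K(\mathbf X)=\mathbb K(\mathbf Z)+\gamma s_0\operatorname{diag}(\mathbf v)\dot{\mathbb G}+\mathbf E,\qquad\|\mathbf E\|=o_{\mathrm P}(1).$$

By (A.1), $\|\mathbf E\|$ is bounded in $L^4$, so it tends to zero in $L^2$. By (A.1) and (A.2), dropping $\mathbf E$ changes $\langle\mathrm E\mathbf M,\mathbf B\rangle$ by $o(1)\|\mathbf B\|$.

Put $\mathbf k_j:=\mathbf K(U_j(\mathbf Z))$. The signs of the $Z_j$'s are independent of each other and of the absolute values, and $\dot{\mathbf g}$ is even. Uniformly in $j\ne l$, we thus have $\mathrm E[\mathbf k_j\mathbf k_l']=\mathbf 0$ and

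$$\mathrm E[s_0\mathbf k_j\dot{\mathbf g}(Z_l)']=v_j\mathrm E[Z_j\mathbf k_j\dot{\mathbf g}(Z_l)']=v_j(\mathbf a\mathbf b'+o(1)),\qquad\mathrm E[s_0^2\dot{\mathbf g}(Z_j)\dot{\mathbf g}(Z_l)']=\mathbf b\mathbf b'+o(1).$$

After dropping $\mathbf E$, the off-diagonal entries of $\mathrm E\mathbf M$ are therefore $v_jv_l(\ell+o(1))$. Since $\sum v_j^4\to0$, (c) follows.

*Part* (iii). Choose $j=j_n$ with $|v_j|\ge\eta>0$. Since $\|\mathbf X-\mathbf Z\|=O_{\mathrm P}(1)$, only $O_{\mathrm P}(k^{2/3})$ coordinates move by more than $k^{-1/3}$. Thus $\sup|\hat H_{\mathbf X}-H|=o_{\mathrm P}(1)$.

Along a subsequence, $F$ converges uniformly to a continuous distribution function and $X_j$ converges in law. Fourth moments are bounded, so the two limits have variances one and at least $1+h\eta^2$. Hence the limit law of $R_{1j}/k=H(|X_{1j}|)+o_{\mathrm P}(1)$ is not uniform. By the law of large numbers over $i$, $D$ is bounded away from zero with probability tending to one. Every subsequence has a further subsequence of this kind, which proves (iii). □

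**A.3. Proof of Theorem 4.1.** The level was established in Section 4.3. Fix $q$, and let $f\in\mathcal F_q$ and $\mathbf v$ vary with $n$.

The vector $\tilde{\mathbf X}:=\sqrt k\mathbf X/\|\mathbf X\|$ satisfies $\|\tilde{\mathbf X}-\mathbf Z\|\le|\sqrt k-\|\mathbf Z\||+2\gamma|s_0|$, which is bounded in $L^2$. At most $k^{2/3}\|\tilde{\mathbf X}-\mathbf Z\|^2$ of its coordinates differ from those of $\mathbf Z$ by more than $k^{-1/3}$. With the DKW inequality, this gives $\mathrm E\sup|\hat F-F|=O(k^{-1/3})$. Hence $\sup\|\hat{\mathbf g}-\mathbf g\|=o_{\mathrm P}(k^{-1/4})$. The functions $\dot{\mathbf g}$ are bounded and equicontinuous, and $\hat F$ has second moment one. It follows that $\hat{\mathbf a}-\mathbf a$ and $\hat{\mathbf b}-\mathbf b$ tend to zero in probability.

The matrices $\boldsymbol\Theta_{\mathbf K_q;f}$ are bounded. They are also bounded away from zero, because $a_1\ge0$ and $b_1=2\sqrt3\int f^2$ is bounded below over densities with variance one.

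Now $\Delta_{\mathbf K_q,\mathbf W,q}$ is a polynomial of fixed degree in $\mathbf W$. In cases (i) and (ii) of Proposition 4.1 it is tight at every fixed $\mathbf W$, so its coefficients are tight. Passing to subsequences along which $\boldsymbol\Theta_{\mathbf K_q;f}$ converges, we see that estimating $\mathbf W$ changes the statistic and its critical value by $o_{\mathrm P}(1)$. Case (iii) does not involve $\mathbf W$. Therefore, uniformly over $f\in\mathcal F_q$,

$$\inf_{\|\mathbf v\|=1}\mathrm E_{h,\mathbf v;f}\,\hat\phi_q\longrightarrow\Phi\big(\Lambda_q^{1/2}(\|\boldsymbol\Theta_{\mathbf K_q;f}\|^2/c)-z_\alpha\big).$$

Let $q_n\to\infty$ so slowly that the uniform error at $q=q_n$ tends to zero. Every $f$ satisfying (A) belongs to $\mathcal F_q$ for large $q$, so (4.3) gives the limit $\pi_\alpha$. Maximinity follows from Proposition 3.1. □

**A.4. Two lemmas for the second moment.**

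LEMMA A.3. *Let $\boldsymbol\xi_j$ be finitely many vectors in $\mathbb R^2$ (or $\mathbb R$). Put $\boldsymbol\Sigma:=\sum\boldsymbol\xi_j\boldsymbol\xi_j'$, $m_4:=\sum\|\boldsymbol\xi_j\|^4$ and $\mu:=\max\|\boldsymbol\xi_j\|$. Let $\mathbf A$ be symmetric. Suppose that $\|\mathbf A\|\le c_0$, $\mathbf A\preceq c_1\mathbf I$ and $\boldsymbol\Sigma\preceq c_2\mathbf I$ for positive constants with $c_1c_2<1$. If $\boldsymbol\zeta:=\sum\varepsilon_j\boldsymbol\xi_j$ with independent uniform signs $\varepsilon_j$, then*

$$\mathrm Ee^{\boldsymbol\zeta'\mathbf A\boldsymbol\zeta/2}=\det(\mathbf I-\mathbf A\boldsymbol\Sigma)^{-1/2}\Big\{1-\frac14\sum_j(\boldsymbol\xi_j'\mathbf B\boldsymbol\xi_j)^2+O(\mu^2m_4)\Big\},$$

*where $\mathbf B:=(\mathbf I-\mathbf A\boldsymbol\Sigma)^{-1}\mathbf A$. The implied constant depends only on $c_0,c_1,c_2$.*

PROOF. Let $\psi(\mathbf x):=e^{\mathbf x'\mathbf A\mathbf x/2}$. Each derivative of $\psi$ is bounded by $Ce^{c_3\|\mathbf x\|^2/2}$ for some $c_3<1/c_2$. Consider a sum $\sum t_j\eta_j\boldsymbol\xi_j$, where $|t_j|\le1$ and the $\eta_j$'s are independent signs or standard normal variables. It is sub-Gaussian with variance proxy $c_2$. So the derivatives of $\psi$ at such sums are bounded in $L^r$ for some $r>1$, and Hölder's inequality controls the Taylor remainders below.

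Replace the signs by normal variables one at a time. The moments agree up to order five, except for the fourth moments, which are $1$ and $3$. With $\mathbf G\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, we get

$$\mathrm E\psi(\boldsymbol\zeta)-\mathrm E\psi(\mathbf G)=\sum_j\Big\{-\frac1{12}\mathrm E\,\partial^4_{\boldsymbol\xi_j}\psi(\mathbf S_j)+O(\|\boldsymbol\xi_j\|^6)\Big\},$$

where $\mathbf S_j$ is the hybrid sum omitting $j$. The same argument allows us to replace $\mathbf S_j$ by $\mathbf G$ at a cost $O(\|\boldsymbol\xi_j\|^4(m_4+\mu^2))$, and $m_4\le C\mu^2$. Finally,

$$\mathrm E\psi(\mathbf G+\mathbf x)=\det(\mathbf I-\mathbf A\boldsymbol\Sigma)^{-1/2}e^{\mathbf x'\mathbf B\mathbf x/2},$$

and the fourth derivative of the exponential at $\mathbf 0$ in direction $\boldsymbol\xi$ is $3(\boldsymbol\xi'\mathbf B\boldsymbol\xi)^2$. □

The next inequality can fail for a negative spike alone. It holds for the pair because of the last relation in (2.1).

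LEMMA A.4. *For $0<\rho\le1$ and $u>0$, let*

$$G_\rho(u):=\min_{w>\rho/(1+\rho)}\Big\{uw-1-\log u-\tfrac12\log\big(w^2-\rho^2(1-w)^2\big)\Big\}.$$

*If $u_+\ge1\ge u_->0$ and $u_+u_-\ge1$, then*

$$G_\rho(u_+)+G_\rho(u_-)\le\tfrac12\rho^2\{(u_+-1)^2+(u_--1)^2\}.$$

PROOF. At $u=1$ the minimizer is $w=1$, so $G_\rho(1)=\dot G_\rho(1)=0$. Let $\rho<1$. The first-order condition says that, for some $r\in(-1,1)$,

$$\Big(w-\frac\rho{1+\rho}\Big)^{-1}=u(1+r),\qquad\Big(w+\frac\rho{1-\rho}\Big)^{-1}=u(1-r).$$

Eliminating $w$, and differentiating $\dot G_\rho(u)=w-1/u$, we obtain

$$\frac r{1-r^2}=\frac{u\rho}{1-\rho^2},\qquad\ddot G_\rho(u)=\frac{r^2}{u^2(1+r^2)}.$$

Put $\eta:=\rho^4/(1+\rho^2)$. We claim that

$$\ddot G_\rho(u)-\rho^2\le-\eta\quad(u\ge1),\qquad\ddot G_\rho(u)-\rho^2\le\eta u^{-4}\quad(u\le1).\tag{A.4}$$

For $u\ge1$ we have $\rho\le r\le u\rho$, which gives the first bound. For $u\le1$ we have $r\le\rho$. With $z:=u\rho/r=(1-\rho^2)/(1-r^2)\le1$,

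$$u^4(\ddot G_\rho(u)-\rho^2)\le\rho^{-2}r^4z^2(1-z^2).$$

If $\rho^2\ge1/3$, this is at most $\rho^2/4\le\eta$. Otherwise $1-z^2\le3(\rho^2-r^2)$, and it is at most $4\rho^4/9\le\eta$. For $\rho=1$, direct calculation gives $\ddot G_1(u)=1/(2u^2)$, and (A.4) again holds.

By Taylor's formula, the left side of the asserted inequality minus its right side is at most

$$-\frac\eta2(u_+-1)^2+\eta\int_{u_-}^1\frac{u-u_-}{u^4}\,du.$$

With $y:=1/u_-\le u_+$, the integral equals $\int_1^yx(y-x)y^{-1}dx\le(y-1)^2/2$. □

**A.5. Proof of Theorem 2.1.** Put $\kappa:=\gamma/(1+\gamma)$. For $\mathbf x\in\mathbb R^k$, let $\mathbf y:=(|x_j|)_j$ and

$$\boldsymbol\xi_j:=\frac{\mathbf e(y_j)}{\sqrt k},\qquad\boldsymbol\zeta:=\sum_j\operatorname{sign}(x_j)\boldsymbol\xi_j,\qquad\hat{\boldsymbol\Sigma}:=\sum_j\boldsymbol\xi_j\boldsymbol\xi_j',\qquad\hat{\mathcal I}:=\frac1k\sum_j\dot\varphi(y_j).$$

Let $\hat{\mathbf A}:=\kappa(\mathbf a_0\mathbf b_0'+\mathbf b_0\mathbf a_0')-\kappa^2\hat{\mathcal I}\mathbf a_0\mathbf a_0'$, and let $\mathbf A$ be the same matrix with $\mathcal I$ in place of $\hat{\mathcal I}$. Since $\mathbf I-\mathbf A=(\mathbf I-\kappa\mathbf a_0\mathbf b_0')(\mathbf I-\kappa\mathbf b_0\mathbf a_0')$ and $\mathbf a_0'\mathbf b_0=1$,

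$$(\mathbf I-\mathbf A)^{-1}=\mathbf I+\boldsymbol\Theta.\tag{A.5}$$

In particular, the eigenvalues of $\mathbf A$ are smaller than one.

Choose $\delta>0$ with $p(1/2-\delta)>2$. Let $\mathcal Y$ be the set of $\mathbf y$ such that

$$\max_jy_j\le k^{1/2-\delta},\qquad\|\hat{\boldsymbol\Sigma}-\mathbf I\|+|\hat{\mathcal I}-\mathcal I|\le k^{-\delta}.\tag{A.6}$$

As $\|\mathbf e(x)\|\le C|x|$, both $\mu^2$ and $m_4$ are $O(k^{-2\delta})$ on $\mathcal Y$. For $\mathbf y\in\mathcal Y$, define

$$\lambda(\mathbf x):=e^{\boldsymbol\zeta'\hat{\mathbf A}\boldsymbol\zeta/2}/\mathcal Z(\mathbf y),$$

where $\mathcal Z(\mathbf y)$ is the average of the numerator over the $2^k$ choices of signs. By Lemma A.3, the average of $\lambda^r$ over the signs is bounded on $\mathcal Y$ for some $r>1$.

*Step 1: reduction to a model for the signs.* Consider one observation. Let $P_0$ and $Q$ be the product laws with marginals $f$ and $f_k$, and let $P$ be the alternative law for $\mathbf v=k^{-1/2}(1,\dots,1)'$. Let $Q^*$ be $Q$ conditioned on $\mathcal Y$, and put $dP^*:=\lambda\,dQ^*$. We show that the squared Hellinger distance satisfies

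$$d_H^2(P,P^*)=o(1/k).\tag{A.7}$$

Let $s_1,s_2,s_3$ be $k^{-1/2}$ times the sums of $x_j$, $\varphi(x_j)$ and $\ddot\varphi(x_j)$, respectively. Put $\mathcal G:=\{\mathbf y\in\mathcal Y,\ |s_1|\le\log k,\ |s_3|\le\log k\}$.

We first bound the exceptional probabilities. By the Markov and Rosenthal inequalities, (A.6) holds under $P_0$, even with both right sides halved, with probability $1-o(1/k)$. The density $\Pi:=dQ/dP_0=\prod_j(1+\beta_k(x_j)/k)$ satisfies, by orthogonality of the terms in its expansion,

$$\mathrm E_{P_0}\Big(\Pi-1-\frac1k\sum_j\beta(x_j)\Big)^2=o(1/k).\tag{A.8}$$

So $\mathrm E_{P_0}(\Pi-1)^2=O(1/k)$, and the Cauchy–Schwarz inequality gives $Q(\mathcal Y^c)=o(1/k)$.

The function $\ddot\varphi$ is odd and bounded. Hoeffding's inequality for the signs, with Hölder's inequality, gives $P^*(\mathcal G^c)\le Ce^{-(\log k)^2/C}$. Under $P$, we have $x_j=Z_j+\gamma s_0/\sqrt k$. Hoeffding's inequality applies to $s_0$ and $s_3(\mathbf Z)$, conditionally on the $|Z_j|$'s. Since $\mathbf e$, $\dot\varphi$ and $\ddot\varphi$ are Lipschitz, the shift changes $s_1,s_3$ by $O(|s_0|)$. For $|s_0|\le\log k$, it changes the left sides of (A.6) by $O(k^{-1/2}\log k)$. Hence $P(\mathcal G^c)=o(1/k)$.

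On $\mathcal G$, Taylor's formula gives

$$\begin{aligned}\frac{dP}{dP_0}&=(1-\kappa)\prod_j\frac{f(x_j-\kappa s_1/\sqrt k)}{f(x_j)}\\&=(1-\kappa)\exp\Big\{\kappa s_1s_2-\frac{\kappa^2\hat{\mathcal I}s_1^2}2+\frac{\kappa^3s_1^3s_3}{6k}+O\Big(\frac{s_1^4}k\Big)\Big\}\\&=(1-\kappa)\mathcal Z\lambda\,\{1+O(k^{-1}\log^4k)\}.\end{aligned}$$

By Lemma A.3, $\mathcal Z=\det(\mathbf I-\hat{\mathbf A}\hat{\boldsymbol\Sigma})^{-1/2}+O(m_4)$. With bars denoting averages over the coordinates,

$$\det(\mathbf I-\hat{\mathbf A}\hat{\boldsymbol\Sigma})=(1-\kappa\,\overline{x\varphi})^2+\kappa^2\,\overline{x^2}\,(\hat{\mathcal I}-\overline{\varphi^2}).$$

Linearizing at the population values, we obtain, on $\mathcal Y$,

$$(1-\kappa)\mathcal Z=1+\frac1k\sum_j\beta(x_j)+O\big(m_4+\|\hat{\boldsymbol\Sigma}-\mathbf I\|^2+(\hat{\mathcal I}-\mathcal I)^2\big).$$

The remainder is $O(k^{-2\delta})$ on $\mathcal Y$, and its absolute value has $P_0$-mean $O(1/k)$. Its mean square on $\mathcal Y$ is thus $o(1/k)$. By (A.8), the same is true of $(1-\kappa)\mathcal Z-\Pi$.

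On $\mathcal Y$ we have $dP^*/dP_0=\lambda\Pi/Q(\mathcal Y)$ and $(1-\kappa)\mathcal Z=1+o(1)$. Also, $\mathcal Z$ and $\Pi$ depend only on $\mathbf y$, and $\lambda$ averages to one over the signs. The part of the Hellinger integral over $\mathcal G$ is therefore $o(1/k)$. This proves (A.7).

*Step 2: truncation.* Under $Q^*$, $\boldsymbol\zeta$ is asymptotically standard normal, by Lindeberg's theorem applied conditionally on $\mathbf y$. By (A.5) and the bound on $\lambda^r$, under $P^*$ it converges with all moments to $\mathcal N(\mathbf 0,\mathbf I+\boldsymbol\Theta)$. As in Step 1, $P^*(\|\boldsymbol\zeta\|>\log k)=o(1/k)$. So, for some $\eta_n\to0$, the event

$$\mathcal E:=\Big\{\max_i\|\boldsymbol\zeta_i\|\le\log k,\ \Big\|\frac1n\sum_i\boldsymbol\zeta_i\boldsymbol\zeta_i'-\mathbf I-\boldsymbol\Theta\Big\|\le\eta_n\Big\}$$

has probability tending to one under $(P^*)^n$.

Let $L_{\mathbf 1}:=I_{\mathcal E}\prod_i\lambda(\mathbf X_i)$. For $\boldsymbol\tau\in\{\pm1\}^k$, let $L_{\boldsymbol\tau}$ be $L_{\mathbf 1}$ evaluated at the data $(\tau_jX_{ij})$. Let $L^*$ be the average of the $L_{\boldsymbol\tau}$'s. These sign changes preserve $Q^*$ and carry $P$ to the alternative with direction $\boldsymbol\tau/\sqrt k$. Squared Hellinger distance is subadditive over products, so (A.7) yields, in total variation,

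$$\|\bar{\mathrm P}-L^*\cdot(Q^*)^n\|\to0,\qquad\|(Q^*)^n-\mathrm P_{0;f_k}\|\to0.\tag{A.9}$$

We next prove that, under $(Q^*)^n$,

$$\limsup\mathrm E(L^*)^2\le e^{\sigma^2}.\tag{A.10}$$

By exchangeability, $J(\rho):=\mathrm E[L_{\mathbf 1}L_{\boldsymbol\tau}]$ depends only on $\rho:=k^{-1}\sum\tau_j$. Moreover, $\mathrm E(L^*)^2=\mathrm EJ(\rho)$ for uniform $\boldsymbol\tau$.

*Step 3: factorization.* Fix $\rho$. In an expectation involving a single observation, we may take $\boldsymbol\tau$ uniform among sign vectors with mean $\rho$ and independent of $\mathbf y$. Put $\mathbf T:=\sum\tau_j\boldsymbol\xi_j\boldsymbol\xi_j'$.

Independent signs with expectation $\rho$ have average exactly $\rho$ with probability at least $1/(k+1)$. Hoeffding's inequality and $m_4\le Ck^{-2\delta}$ thus give

$$\mathrm P\big(\|\mathbf T-\rho\hat{\boldsymbol\Sigma}\|>k^{-\delta/2}\mid\mathbf y\big)\le Ck\,e^{-k^\delta/C}.\tag{A.11}$$

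Write $\boldsymbol\zeta^\tau$ for $\boldsymbol\zeta$ after the sign change. The integrands below are at most $e^{C\log^2k}$ when $\|\boldsymbol\zeta\|,\|\boldsymbol\zeta^\tau\|\le\log k$. The event in (A.11) therefore contributes $o(1/k)$ per observation. Outside it, we drop this truncation.

Let $\boldsymbol\zeta_\pm$ be the part of the sum $\boldsymbol\zeta$ over $\{j:\tau_j=\pm1\}$. For any symmetric $\tilde{\mathbf A}$,

$$\tfrac12\boldsymbol\zeta'\tilde{\mathbf A}\boldsymbol\zeta+\tfrac12(\boldsymbol\zeta^\tau)'\tilde{\mathbf A}\boldsymbol\zeta^\tau=\boldsymbol\zeta_+'\tilde{\mathbf A}\boldsymbol\zeta_++\boldsymbol\zeta_-'\tilde{\mathbf A}\boldsymbol\zeta_-.\tag{A.12}$$

The two parts are independent given $\mathbf y$ and $\boldsymbol\tau$. So the average of the exponential of (A.12) over the signs is a product of two expressions as in Lemma A.3. They have vectors $\sqrt2\boldsymbol\xi_j$ and covariance matrices $\hat{\boldsymbol\Sigma}\pm\mathbf T$.

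*Step 4: small $|\rho|$.* Let $|\rho|\le\rho_0$, with $\rho_0$ so small that Lemma A.3 applies to both factors for $\tilde{\mathbf A}=\hat{\mathbf A}$. Put $\mathbf B:=(\mathbf I-\hat{\mathbf A}\hat{\boldsymbol\Sigma})^{-1}\hat{\mathbf A}$, which is $\boldsymbol\Theta+o(1)$ by (A.5). After division by $\mathcal Z^2$, the determinants combine into

$$\det(\mathbf I-(\mathbf B\mathbf T)^2)^{-1/2}=1+\frac12\sum_{j,l}\tau_j\tau_l(\boldsymbol\xi_j'\mathbf B\boldsymbol\xi_l)^2+O(\|\mathbf T\|^4).$$

To first order, the fourth-order corrections contribute $-\sum_j(\boldsymbol\xi_j'\mathbf B\boldsymbol\xi_j)^2$ from the numerator and $+\frac12\sum_j(\boldsymbol\xi_j'\mathbf B\boldsymbol\xi_j)^2$ from the denominator. They cancel the diagonal terms. The average over the signs of $\lambda(\mathbf x)\lambda((\tau_jx_j)_j)$ is thus

$$1+\frac12\sum_{j\ne l}\tau_j\tau_l(\boldsymbol\xi_j'\mathbf B\boldsymbol\xi_l)^2+O\big(\|\mathbf T\|^4+(\|\mathbf T\|+k^{-2\delta})m_4\big).$$

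For $j\ne l$, we have $\mathrm E\tau_j\tau_l=(k\rho^2-1)/(k-1)$, and $\sum_{j\ne l}(\boldsymbol\xi_j'\mathbf B\boldsymbol\xi_l)^2=\omega+o(1)$ uniformly on $\mathcal Y$. Also, $\mathrm Em_4=O(1/k)$ and $\mathrm E\|\mathbf T\|^2\le C(\rho^2+1/k)$. Outside the event in (A.11), $\|\mathbf T\|\le C|\rho|+o(1)$.

Drop the second condition in $\mathcal E$ and use the independence of the observations. Uniformly in $|\rho|\le\rho_0$, this gives

$$J(\rho)\le\exp\Big[\frac nk\Big\{\frac\omega2(k\rho^2-1)+(C|\rho|+o(1))(k\rho^2+1)\Big\}\Big].$$

Reduce $\rho_0$ so that $\omega+2C\rho_0<c$. For uniform $\boldsymbol\tau$, the variable $\sqrt k\rho$ is sub-Gaussian with variance proxy one and is asymptotically standard normal. The bound is then uniformly integrable, and

$$\limsup\mathrm E\big[J(\rho)I[|\rho|\le\rho_0]\big]\le e^{-\omega/(2c)}(1-\omega/c)^{-1/2}=e^{\sigma^2}.$$

*Step 5: large $|\rho|$.* Put $u_\pm:=1+\theta_\pm$. Let $\tilde{\mathbf A}$ have the eigenvectors of $\boldsymbol\Theta$ and eigenvalues $1-w_\pm$, where $w_\pm>|\rho|/(1+|\rho|)$. By (A.5) and the second condition in $\mathcal E$,

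$$L_{\mathbf 1}\le I_{\mathcal E}\exp\Big\{\frac n2\sum_\pm(u_\pm w_\pm-1-\log u_\pm)+o(n)\Big\}\prod_ie^{\boldsymbol\zeta_i'\tilde{\mathbf A}\boldsymbol\zeta_i/2}.$$

Use this bound for $L_{\mathbf 1}$ and $L_{\boldsymbol\tau}$, and then keep only the first condition in $\mathcal E$. By Step 3 and Lemma A.3, each observation contributes a factor of at most

$$\prod_\pm\{w_\pm^2-\rho^2(1-w_\pm)^2\}^{-1/2}+o(1).$$

Optimize over $w_\pm$. Lemma A.4 and (2.1) give

$$n^{-1}\log J(\rho)\le G_{|\rho|}(u_+)+G_{|\rho|}(u_-)+o(1)\le\tfrac12\omega\rho^2+o(1).$$

This is uniform over $\rho_0\le|\rho|\le1$. Indeed, the choice of $w_\pm$ made at one value of $|\rho|$ remains admissible nearby, where it gives the final bound up to any prescribed error, and the range is compact.

Each of the at most $k+1$ values of $\rho$ has probability at most $e^{-k\rho^2/2}$. Since $\omega<c$, the values with $|\rho|>\rho_0$ contribute $o(1)$ to $\mathrm EJ(\rho)$. This proves (A.10).

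*Step 6: identification of the limit.* Take $\mathbf W=\boldsymbol\Theta_{\mathbf K_q;f}$ in $\Delta_{\mathbf K_q,\mathbf W,q}$, and let $q$ grow slowly with $n$. By Proposition 4.1 and (4.3), we obtain signed-rank statistics $\Delta^{(n)}$ with limits $\mathcal N(0,\sigma^2)$ under $\mathcal H_0$ and $\mathcal N(\sigma^2,\sigma^2)$ under $\bar{\mathrm P}$.

Let $Y\sim\mathcal N(0,\sigma^2)$, and let $\psi$ be bounded and continuous. By (A.9) and (A.10), under $(Q^*)^n$,

$$\begin{aligned}\limsup\mathrm E\{L^*-\psi(\Delta^{(n)})\}^2&\le e^{\sigma^2}-2\mathrm E\psi(Y+\sigma^2)+\mathrm E\psi^2(Y)\\&=\mathrm E\{e^{Y-\sigma^2/2}-\psi(Y)\}^2.\end{aligned}$$

Take $\psi(y)=\min(e^{y-\sigma^2/2},t)$ and let $t\to\infty$. Then $L^*-e^{\Delta^{(n)}-\sigma^2/2}$ tends to zero in probability. With (A.9), this proves (i).

Finally, under $\mathrm P_{0;f}$,

$$\log\frac{d\mathrm P_{0;f_k}}{d\mathrm P_{0;f}}=\frac1k\sum_{i,j}\beta(X_{ij})-\frac{\mathrm E\beta^2(Z)}{2c}+o_{\mathrm P}(1).$$

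The first term on the right is asymptotically $\mathcal N(0,\mathrm E\beta^2(Z)/c)$. The two null sequences are therefore mutually contiguous, and the expansion in (i) also holds under $\mathrm P_{0;f}$. This term depends only on the ordered absolute values within the observations, so it is independent of $\Delta^{(n)}$. Adding the two expansions proves (ii). □
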